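# Model-based Offline Imitation Learning from Contaminated Demonstrations

Claude

*Autonomous unpublished manuscript*

## Abstract

When a fraction $\eta$ of the demonstrated transitions does not come from the expert, Behavioral Cloning (BC) can lose order $\eta H^2$ over an effective horizon $H$, however large the dataset is. The usual remedies need reward labels, a clean expert dataset or interaction. Can this compounding be avoided with none of them? We show that it can, provided the initial state distribution is known. Our algorithm learns a model from the contaminated data and reweights the data so that it could have been generated by a policy in that model. Its bias is $O(\eta H)$, it runs in polynomial time, and it does not need to know $\eta$. We prove that it is minimax optimal in tabular MDPs up to logarithmic factors, for every sample size, for deterministic and stochastic experts, and also when some transitions are forged.

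## 1 Introduction

In offline Imitation Learning (IL), a learner receives logged transitions and must return a policy without seeing rewards or running the system. Such logs are rarely clean. They may contain fragments from other operators, other tasks or manual resets. Existing responses are i) robust variants of BC [9,10], ii) side information such as a clean expert dataset [13,14] or rewards [6,7], and iii) interaction with the environment [11,12]. Here neither ii) nor iii) is available.

The known guarantee in this setting is that of BC, of order $\eta H^2+SH^2/N$ for $S$ states and $N$ samples [8]. It is vacuous once $\eta\ge 1/H$. We show that the same bias affects every method that reads only states and actions. *If we cannot tell which samples are the expert's, must the contamination compound?*

Our starting point is an idea of Park and Yang [1]. Non-expert transitions are bad examples of behavior, but they are valid examples of the dynamics. Matching visitation distributions in a model learned from them moves the quadratic horizon factor from the expert's sampling error to the model error. Their work assumes a labeled expert dataset and coverage of all policies. We apply the idea to a single unlabeled dataset with no coverage beyond the expert's own. Contamination then biases the distribution to be matched, which costs a factor $H$, but it does not bias the model.

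Our main contribution is the minimax suboptimality for this problem. Suppose that the expert uses at most $k$ actions per state, a fraction $\eta$ of the samples are non-expert, and a fraction $\zeta$ are arbitrary. Up to logarithmic factors, the minimax suboptimality is $H\Psi$, where

$$
\Psi=\min\left\{1,\ \frac{SH}{N}+\zeta H+\min\left\{\eta H,\ \eta+\sqrt{\frac{SH}{N}}+\sqrt{\frac{kSH\min\{1,\eta H\}}{N}}\right\}\right\}. \tag{1}
$$

For example, take $k=1$, $\zeta=0$, $\eta=1/H$ and $N\ge SH^3$. Every cloning method loses $\Omega(H)$ in the worst case, while our algorithm loses $\tilde O(1)$.

## 2 Preliminaries

We consider an MDP with $S$ states, $A$ actions, true dynamics $T_t$, reward $r(s,a)\in[0,1]$, initial distribution $d_0$ and discount $\gamma\in[1/2,1)$. Let $H=1/(1-\gamma)$. The normalized discounted state and state-action distributions of a policy $\pi$ under $T_t$ are $d^\pi$ and $p^\pi$. They satisfy

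$$d^\pi(x)=(1-\gamma)d_0(x)+\gamma\sum_{s,a}p^\pi(s,a)T_t(x|s,a),\qquad V^\pi=H\langle p^\pi,r\rangle .$$

The expert $\pi^*$ is stationary and gives positive probability to at most $k$ actions in each state. Thus $k=1$ describes a deterministic expert and $k=A$ an arbitrary one. We write $d^*,p^*$ for its distributions. Our upper bounds do not require $\pi^*$ to be optimal, and our lower bounds hold even if it is.

**Data Assumption** The learner knows $d_0$ and $\gamma$, and receives $N$ independent triples $(s_i,a_i,s_i')$. Each comes from one of three hidden sources:

- *Expert*, with probability $1-\eta-\zeta$: $(s,a)\sim p^*$ and $s'\sim T_t(\cdot|s,a)$.
- *Non-expert*, with probability $\eta$: $(s,a)\sim\nu$ for an arbitrary distribution $\nu$, and $s'\sim T_t(\cdot|s,a)$.
- *Forged*, with probability $\zeta$: the whole triple has an arbitrary distribution.

The learner does not know $T_t,r,\nu,\eta,\zeta$ or $k$. Smaller contamination levels are included, since the last two sources may themselves contain expert samples. Let $\mu$ be the law of $(s_i,a_i)$ and let $\bar\eta=\eta+\zeta$. For $\zeta=0$ the assumption says exactly that $p^*\le\mu/(1-\eta)$. This is the data model of [6] with the rewards removed.

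We write $\hat{\mathbb E}$ for the average over the $N$ triples, $n(s,a)$ for the count of a pair, $\mathcal O$ for the set of observed pairs, and $T_l$ for the empirical dynamics on $\mathcal O$. We set

$$L=\ln(2N),\qquad \epsilon=\sqrt{SHL/N}.$$

The symbols $\lesssim,\gtrsim$ hide absolute constants.

## 3 Existing Algorithms

**BC** The cloned policy is $\pi^{BC}(a|s)\propto n(s,a)$, with a fixed action at unobserved states. The following bound is essentially Theorem 4.1 of [8]. We include a short proof that needs no logarithm.

**Lemma 1:** *If $\bar\eta<1$, then*

$$\mathbb E\big[V^{\pi^*}-V^{\pi^{BC}}\big]\le\frac{H^2}{1-\bar\eta}\Big(\bar\eta+\frac SN\Big).$$

All proofs are in the Appendix. A more robust supervised loss cannot remove the first term. A learner has to use both the next states and the initial distribution.

**Theorem 2:** *Let $S\ge4$, $A\ge2$, $k=1$ and $\zeta=0$. For every $N$, a learner has worst-case expected suboptimality at least $\frac18\min\{H,\eta H^2\}$ if either*

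*i) it ignores the next states $s'_i$, even when it is given $d_0$ and $r$; or*

*ii) it is not given $d_0$, even when it is given $T_t$.*

**Adversarial Imitation** With known dynamics and infinite data, one can choose the policy whose distribution is closest to $\mu$ in total variation. By the triangle inequality it loses at most $2\bar\eta H$. Replacing $T_t$ by $T_l$ breaks this argument. A policy can be $\eta$-close to the data in the model while putting mass $\eta$ on pairs where the model is arbitrary, and that error compounds. In [1] this is ruled out by assuming coverage of all policies, which need not hold for data that is mostly the expert's.

## 4 Model-based Imitation from Contaminated Demonstrations

### 4.1 Algorithm 1

We match only the part of a policy's distribution that the data supports. Give each observed pair a weight $w(s,a)\in[0,1]$, and let $q_w(s,a)=n(s,a)w(s,a)/N$. Call $w$ *balanced* if, for every state $x$,

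$$\sum_a q_w(x,a)\le(1-\gamma)d_0(x)+\gamma\sum_{(s,a)\in\mathcal O}q_w(s,a)T_l(x|s,a). \tag{2}$$

So the retained data may not leave a state more often than it gets there. Define the retained mass $m(w)=\hat{\mathbb E}[w]$. Define $\pi_w(a|s)\propto q_w(s,a)$, with $\pi_w=\pi^{BC}$ at states where $q_w$ vanishes.

The measure $q_w$ lies below both the empirical distribution and the distribution of $\pi_w$ in the model. Hence $1-m(w)$ bounds the total variation distance between them. Algorithm 1 minimizes this bound.

**Theorem 3:** *Let $\hat w$ maximize $m(w)$ over balanced weights. Then*

$$\mathbb E\big[V^{\pi^*}-V^{\pi_{\hat w}}\big]\lesssim \eta H+\zeta H^2+\sqrt{SAH^3L/N}.$$

The non-expert bias is now linear in the horizon. Two weaknesses remain. The algorithm may select among $SA$ pairs according to their noise, and on clean data its guarantee is worse than that of BC.

### 4.2 Algorithm 2

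Following the structure of the practical objective in [1], we add a cloning loss and an uncertainty term:

$$b(w)=\hat{\mathbb E}\big[u_w(s)-w(s,a)\big],\qquad |w|=\sum_{(s,a)\in\mathcal O}w(s,a).$$

Here $u_w(s)$ is the largest weight of an observed action at $s$, or $0$ if there is none. The loss $b$ charges for treating actions at the same state differently, and $b(w)=0$ implies $\pi_w=\pi^{BC}$. The quantity $|w|/N=\sum q_w(s,a)/n(s,a)$ charges for relying on rarely observed pairs.

Algorithm 2 minimizes

$$\Phi(w,\beta,\kappa)=\max\{1-m(w),\,20\epsilon\}+\sqrt{\frac{HL(\kappa+S)\min\{1,H\beta\}}{N}}$$

over balanced $w$ and budgets $\beta\in\{0,\frac1N,\dots,1\}$, $\kappa\in\{0,\dots,N\}$, subject to $b(w)\le\beta$ and $|w|\le\kappa$. It returns $\hat\pi=\pi_{\hat w}$ for a minimizer $\hat w$. The floor $20\epsilon$ makes it return $\pi^{BC}$ whenever cloning already explains the data up to noise.

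**Theorem 4:** *For every instance, Algorithm 2 satisfies*

$$\mathbb E\big[V^{\pi^*}-V^{\hat\pi}\big]\lesssim \sqrt L\,H\Psi .$$

The bound does not depend on $A$. Up to the factor $\sqrt L$, it is never worse than Lemma 1 or Theorem 3.

### 4.3 The $\eta$ terms and their necessity

**Theorem 5:** *Let $S\ge4$, $A\ge2$, $1\le k\le A$, $N\ge1$ and $\eta+\zeta\le1$. For every learner, including randomized learners that return history-dependent policies, there is an instance with an optimal expert on which*

$$\mathbb E\big[V^{\pi^*}-V^{\hat\pi}\big]\gtrsim \frac{H\Psi}{\ln(4k)} .$$

Each term of (1) has its own cause.

- The term $SH/N$ comes from states that were never observed.
- The term $\zeta H$ arises because forged samples can falsify the consequence of a rare action. Non-expert samples cannot do this.
- To disguise a wrong action, non-expert samples must also supply the roughly $H$ steps that follow it. This reduces their effect from $\eta H$ to $\eta$.
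- Those steps can be found missing only if the discrepancy exceeds the noise level $\sqrt{SH/N}$.
- The last term is the cost of separating the expert's actions from the others at contaminated states.

For a deterministic expert and $\zeta=0$, this gives a threshold. BC is minimax optimal when $\eta\lesssim\sqrt{S/(HN)}$. Above the threshold, the optimal suboptimality is $\min\{H,\eta H+\sqrt{SH^3/N}\}$ up to a factor $O(\sqrt L)$.

## 5 Practical Implementation

**Optimization** Fix $\beta$ and $\kappa$, and introduce variables $u(s)\ge w(s,a)$. Maximizing $m(w)$ subject to (2) and the two budgets is then a linear program in at most $N+S$ variables. Algorithm 2 solves $(N+1)^2$ such programs and compares their objectives. We report no experiments.

**Starting State** Theorem 2 shows that information about $d_0$ is necessary, but it need not be exact. Suppose (2) is written with a distribution within total variation $\epsilon$ of $d_0$. The proofs use the initial distribution only through averages of $[0,1]$-valued functions, so the bounds on $D(w)$ and $1-m(w)$ in Lemmas 7 and 8 grow by at most $\epsilon$. The floor $20\epsilon$ leaves room for this, and Theorems 3 and 4 still hold.

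## 6 Related Works

Compounding error was formalized in [2]. Minimax rates for clean demonstrations are studied in [3,4,5]. Rashidinejad et al. [6] introduced the single-policy data model, and Li et al. [7] obtained suboptimality $\tilde O(\sqrt{SC^*H^3/N})$ when $p^*\le C^*\mu$ for a deterministic optimal policy. Both require rewards. Kumar et al. [8] bound the error of BC in the same model, with returns normalized to $[0,1]$. To our knowledge, the reward-free minimax rate had not been determined.

Among methods for imperfect demonstrations, [9,10] read only states and actions, so Theorem 2 applies to them. The methods of [11,12] interact with the environment. Corruption-robust offline RL [15] uses rewards.

The closest algorithms are those of Park and Yang [1] and MILO [13], which match distributions in a learned model and assume labeled expert data. MILO uses pessimism to avoid coverage of all policies, so one would expect it to have linear bias if given the contaminated data in both roles. However, its tabular model error is of order $H^2\sqrt{S^2A/N}$, which exceeds the square-root terms in $H\Psi$ by a factor of at least $\sqrt{SH}$.

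Several of our tools are borrowed. Linear programs over visitation distributions appear in [16], and with bounded density ratios in [17,18]. Down-weighting samples until they satisfy a property of the clean distribution is standard in robust statistics [19,20]. The variance step in Lemma 7 adapts the total variance argument of [21]. The proof of Lemma 1 is a leave-one-out stability argument in the style of [22].

## 7 Conclusion

Unlabeled non-expert samples need not cause compounding error. Checking the demonstrations against a model learned from those same demonstrations reduces the bias from $\eta H^2$ to $\eta H$. With cloning and uncertainty terms added, the method attains the minimax rate without knowing the contamination level.

Our results are limited to tabular MDPs and independently sampled transitions. The upper and lower bounds differ by a factor $O(\sqrt{\ln(2N)}\,\ln(4k))$.

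## Appendix A: Proofs

We use Bernstein's inequality in the following form. For i.i.d. variables in $[-1,1]$ with variance at most $v$, each one-sided deviation of the sample mean exceeds $\sqrt{2vt/N}+2t/N$ with probability at most $e^{-t}$.

**Proof of Lemma 1:** By the performance difference lemma [23],

$$V^{\pi^*}-V^{\pi^{BC}}=H\sum_s d^*(s)\,\mathbb E_{a_0\sim\pi^*(\cdot|s)}\big[Q^{\pi^{BC}}(s,a_0)-V^{\pi^{BC}}(s)\big].$$

Fix $s$ with $d^*(s)>0$. Condition on all sources, all states $s_i$, and all actions except those of the expert samples at $s$. Let there be $n$ expert samples and $n'$ other samples at $s$. The expert actions $a_1,\dots,a_n$ and the fresh action $a_0$ are i.i.d., and $\pi^{BC}$ is fixed at every other state.

We claim that the conditional expectation of the bracket is at most $H(n'+1)/(n+1)$. This is clear if $n=0$, so let $n\ge1$.

After action $a$ at $s$, let $\tau\ge1$ be the return time to $s$. Let $R(a)$ be the expected discounted reward before time $\tau$, and let $K(a)=1-\mathbb E\gamma^\tau$. Then $0<K(a)\le1$ and $0\le R(a)\le HK(a)$. For any action distribution $\pi$ used at $s$,

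$$V(s)=\frac{\sum_a\pi(a)R(a)}{\sum_a\pi(a)K(a)},\qquad Q(s,a)-V(s)=R(a)-K(a)V(s).$$

Index all $n+n'+1$ actions by $j$, with the expert actions first, and write $R_j,K_j$ for their values and $K_+=\sum_jK_j$. Let $v$ be the value of their empirical distribution, and $v_j$ the value with $a_j$ removed. Put $G_j=R_j-K_jv_j$. The bracket is $G_0$, and $G_0,\dots,G_n$ are exchangeable.

From $vK_+=v_j(K_+-K_j)+R_j$ we get $v-v_j=G_j/K_+\le HK_j/K_+$. Also, the terms $R_j-K_jv$ sum to zero over all indices, and each is at least $-H$. Hence

$$\sum_{j=0}^nG_j=\sum_{j=0}^n(R_j-K_jv)+\sum_{j=0}^nK_j(v-v_j)\le Hn'+H,$$

which proves the claim.

Let $p_s=(1-\bar\eta)d^*(s)$, and let $p'_s$ be the probability that a sample is at $s$ and comes from one of the other two sources. We have $\mathbb E[1/(\mathrm{Bin}(M,p)+1)]\le1/((M+1)p)$. This gives $\mathbb E[1/(n+1)]\le1/(Np_s)$. Writing $n'$ as a sum of $N$ indicators, it also gives $\mathbb E[n'/(n+1)]\le p'_s/p_s$. Summing over $s$ and using $\sum_sp'_s=\bar\eta$ proves the lemma. ∎

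**Hard instances.** The lower bounds use two families. Let $I=\lfloor S/4\rfloor$ and $p\in[0,1]$. Unused states are unreachable, and unused actions copy a listed action. Outside the states $x_i$, all actions are equivalent and every source plays the same fixed one. The signs $\sigma$ are independent and uniform, and we bound the average suboptimality over them.

To *add* samples of mass $\omega$ means to add a measure of mass $\omega$ to the law of an expert triple and divide by $1+\omega$. The contaminated fraction is then at most $\omega$.

*Family I.* There are states $x_1,\dots,x_I$ and absorbing states $z^+,z^-$. The reward is $1$ at $z^+$ and $0$ elsewhere. We set $d_0(x_i)=p/I$ and $d_0(z^-)=1-p$. At $x_i$, action $(j,e)\in[k]\times\{\pm1\}$ leads to $z^+$ with probability $\frac12+e\sigma_{ij}\Delta$, and otherwise to $z^-$. The expert is uniform on the $k$ good actions $(j,\sigma_{ij})$.

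A bad action costs $2\Delta\gamma H\ge\Delta H$. Adding non-expert mass $p/H$ uniformly on the bad pairs makes $\mu$ independent of $\sigma$.

*Family II.* For each $i\le I$ there are states $x_i,y_i$ and absorbing states $z_i^+,z_i^-$. The reward is $1$ at $z_i^{\sigma_i}$ and $0$ elsewhere. Action $\pm$ at $x_i$ leads to $z_i^\pm$, and the expert plays $\sigma_i$. State $y_i$ leads to $z_i^{\sigma_i}$ with probability $\frac12-\Delta$, and otherwise to $z_i^{-\sigma_i}$. Unless stated otherwise, $d_0(x_i)=p/I$ and $d_0(y_i)=(1-p)/I$.

A bad action costs $\gamma H\ge H/2$. We always add non-expert mass $p/H$ uniformly on the pairs $(x_i,-\sigma_i)$, so both actions at $x_i$ are equally frequent.

Consider Family II, or Family I with $k=1$ and $\Delta=\frac12$. Suppose that flipping any one sign changes the law of the learner's input by at most $\delta$ in total variation. Then the learner errs at each $x_i$ with average probability at least $(1-\delta)/2$, so

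$$\mathbb E\big[V^{\pi^*}-V^{\hat\pi}\big]\ge(1-\delta)Hp/4. \tag{3}$$

**Proof of Theorem 2:** For i), take Family I with $k=1$, $\Delta=\frac12$ and $p=\min\{1,\eta H\}$, and add the non-expert mass. Then $\mu,d_0,r$ do not depend on $\sigma$, and (3) holds with $\delta=0$.

For ii), take Family II with $\Delta=0$ and $p=\min\{\frac12,\eta H\}$. Use the initial distribution

$$d_0(x_i)=\frac pI,\qquad d_0(z_i^{\sigma_i})=\frac{1-p-\gamma p}{2I},\qquad d_0(z_i^{-\sigma_i})=\frac{1-p+\gamma p}{2I}.$$

The expert adds $\gamma p/I$ to the visitation of $z_i^{\sigma_i}$, so $d^*(z_i^+)=d^*(z_i^-)$. Neither $\mu$ nor $T_t$ depends on $\sigma$, and (3) again holds with $\delta=0$. ∎

**Notation for the upper bounds.** Theorems 3 and 4 are trivial if $\bar\eta>\frac12$, so assume $\bar\eta\le\frac12$. Let $\hat\zeta$ be the fraction of forged samples, and define

$$g(s,a)=\frac{(1-\bar\eta)p^*(s,a)}{\mu(s,a)}\in[0,1],\qquad\hat\eta=\hat{\mathbb E}[1-g].$$

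Then $\mathbb E\hat\zeta=\zeta$ and $\mathbb E\hat\eta=\bar\eta$. Also define

$$D(w)=\hat{\mathbb E}[wr]-\langle p^{\pi_w},r\rangle,\qquad U(w)=L(|w|+S)/N.$$

For $\epsilon\le1$, let $\mathcal E$ be the intersection of the events in Lemmas 6 and 8 below. It has probability at least $1-1/N$. For any balanced $\hat w$ chosen from the data,

$$\frac{V^{\pi^*}-V^{\pi_{\hat w}}}{H}=\big(\langle p^*,r\rangle-\hat{\mathbb E}r\big)+\big(\hat{\mathbb E}r-\langle p^{\pi_{\hat w}},r\rangle\big).$$

The first term has mean at most $\bar\eta$. The second is at most $1$, and also at most $1-m(\hat w)+D(\hat w)$. Therefore

$$\frac1H\,\mathbb E\big[V^{\pi^*}-V^{\pi_{\hat w}}\big]\le\bar\eta+\frac1N+\mathbb E\big[\mathbf 1_{\mathcal E}\big(1-m(\hat w)+D(\hat w)\big)\big]. \tag{4}$$

**Proof of Theorem 3:** The claim is trivial if $\epsilon>1$. Otherwise, on $\mathcal E$, Lemma 8 and the optimality of $\hat w$ give $1-m(\hat w)\le\bar\eta+10\epsilon+H\hat\zeta$. Since $|\hat w|\le SA$, Lemma 7 gives $D(\hat w)\lesssim\sqrt{SAHL/N}+H\hat\zeta$. Substitute both in (4). ∎

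**Proof of Theorem 4:** *Case 1: $\epsilon>1$ or $\bar\eta H\le\epsilon$.* We show that $\hat\pi=\pi^{BC}$ with probability at least $1-1/N$. It suffices to find a balanced $w$ with $b(w)=0$ and $1-m(w)\le20\epsilon$. Then $\Phi(w,0,N)=20\epsilon$, so every minimizer has $\beta=0$.

If $\epsilon>1$, take $w=0$. Otherwise, note that $(\hat\eta+\hat\zeta)/2$ is an average of i.i.d. variables $Y_i\in[0,1]$ with mean at most $\bar\eta$. Since $\mathbb Ee^{Y_i}\le e^{2\bar\eta}$, with probability at least $1-1/(2N)$ we have

$$H(\hat\eta+\hat\zeta)\le4H\bar\eta+2HL/N\le6\epsilon.$$

On this event and that of Lemma 8, the weight $w^{BC}$ has $1-m(w^{BC})\le17\epsilon$, as required.

Lemma 1 now bounds the expected suboptimality by a constant times $H\min\{1,SH/N+\zeta H+\eta H\}$. In this case $\min\{1,\eta H\}\le\epsilon=\sqrt L\sqrt{SH/N}$, so the bound is $\lesssim\sqrt LH\Psi$.

*Case 2: $\epsilon\le1$ and $\bar\eta H>\epsilon$.* Here $\bar\eta\ge\epsilon^2/H\gtrsim1/N$. Let $\hat\Phi$ be the minimum of the objective. On $\mathcal E$, Lemma 7 gives

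$$1-m(\hat w)+D(\hat w)\lesssim\hat\Phi+H\hat\zeta.$$

By Lemma 8, both $(w^{BC},0,N)$ and $(w^*,\lceil N\hat\eta\rceil/N,\min\{N,kS\})$ are feasible. We bound $\hat\Phi$ by each in turn and use (4), with Jensen's inequality for the square root. This gives

$$\frac1H\,\mathbb E\big[V^{\pi^*}-V^{\hat\pi}\big]\lesssim\min\left\{\bar\eta H,\ \bar\eta+\zeta H+\epsilon+\sqrt{\frac{kSHL\min\{1,\bar\eta H\}}{N}}\right\}.$$

If $\zeta\ge\eta$, the first entry is at most $2\zeta H$. If $\zeta<\eta$, replace $\bar\eta$ by $2\eta$ in both entries. The left side is also at most $1$, so in either case it is $\lesssim\sqrt L\Psi$. ∎

**Proof of Theorem 5:** Let $p_0=\min\{1,\eta H\}$. We prove five lower bounds.

*(a) Unobserved states.* Take Family I with $k=1$, $\Delta=\frac12$, clean data and $p=\min\{1,IH/(2N)\}$. Only a sample at $x_i$ depends on $\sigma_i$, and one occurs with probability at most $Np/(IH)\le\frac12$. By (3), the suboptimality is $\gtrsim H\min\{1,SH/N\}$.

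*(b) Forged samples.* Take the same family with $p=\min\{1,\zeta H\}$. Add forged mass $p/H$ uniformly on the triples $(x_i,\text{bad action},z^+)$. The data is independent of $\sigma$, so (3) gives $\gtrsim H\min\{1,\zeta H\}$.

*(c) Bias.* Take Family II with $\Delta=0$ and $p=\eta$. Add further non-expert mass $\gamma p/I$ at each $z_i^{-\sigma_i}$. The total added mass is $p/H+\gamma p=\eta$, and the data is independent of $\sigma$. Thus (3) gives $\gtrsim H\eta$.

*(d) Model noise.* Take Family II with

$$p=\min\Big\{\frac13,\ \eta H,\ \sqrt{\frac{IH}{18N}}\Big\},\qquad\Delta=\frac p{2(1-p)}\le\frac{3p}4\le\frac14.$$

Since $p+(1-p)(\frac12-\Delta)=\frac12$, the expert reaches $z_i^+$ and $z_i^-$ equally often. So $\mu$ is independent of $\sigma$, and flipping $\sigma_i$ changes only the transition from $y_i$.

Let $\lambda=\ln\frac{1+2\Delta}{1-2\Delta}$, which is at most $8\Delta$ for $\Delta\le\frac14$. The KL divergence between the two datasets is

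$$N\mu(y_i)\cdot2\Delta\lambda\le\frac{16N\Delta^2}{IH}\le\frac12.$$

By Pinsker's inequality $\delta\le\frac12$, and (3) gives $\gtrsim H\min\{p_0,\sqrt{SH/N}\}$.

*(e) Separating actions.* Assume $\eta>0$. We may assume $2k\le A$, since reducing $k$ to $\min\{k,\lfloor A/2\rfloor\}$ changes the bound by a constant. Take Family I with $p=p_0$ and add the non-expert mass. Set

$$\ell=\ln(4k),\qquad n=\frac{2Np}{HIk},\qquad\Delta=\frac1{48}\min\Big\{\frac1\ell,\frac1{\sqrt{n\ell}}\Big\}.$$

The expected number of samples at $x_i$ with action $(j,\pm1)$ is at most $n$. Since $\mu$ does not depend on $\sigma$, the posterior log-odds of $\sigma_{ij}$ is $\lambda Y_{ij}$, with $\lambda$ defined as in (d). Here $Y_{ij}$ sums, over these samples, the sign of the action times the sign of the next state.

Given $\sigma$, the sum $Y_{ij}$ has mean at most $2\Delta n$ in absolute value and variance at most $n$. Fix $i$. By Bernstein's inequality and a union bound over $j$, with probability at least $\frac12$,

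$$\max_j|\lambda Y_{ij}|\le8\Delta\big(2\Delta n+\sqrt{2n\ell}+2\ell\big)\le1 .$$

On this event every action at $x_i$ is bad with posterior probability at least $1/(1+e)>\frac14$. The suboptimality is therefore at least

$$\frac{p\Delta H}8\gtrsim\frac H\ell\min\Big\{p_0,\sqrt{\frac{kSHp_0}{N}}\Big\}.$$

Finally,

$$\Psi\le\min\Big\{1,\frac{SH}N\Big\}+\min\{1,\zeta H\}+\eta+\min\Big\{p_0,\sqrt{\frac{SH}N}\Big\}+\min\Big\{p_0,\sqrt{\frac{kSHp_0}N}\Big\},$$

so one of (a)–(e) proves the theorem. ∎

### A.1 From the model to the true dynamics

For the analysis, let $\tilde s_i=s'_i$ if sample $i$ is not forged, and otherwise draw $\tilde s_i\sim T_t(\cdot|s_i,a_i)$ independently. The triples $(s_i,a_i,\tilde s_i)$ are i.i.d. with true transitions. For a function $V$ on states with values in $[0,1]$, let

$$\xi_i(V)=V(\tilde s_i)-T_tV(s_i,a_i),$$

and let $v_i(V)$ be its variance given $(s_i,a_i)$. The average $\hat{\mathbb E}$ extends to these variables.

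**Lemma 6 (Uniform model error):** *With probability at least $1-1/(2N)$, for all $[0,1]$-valued functions $w$ on $\mathcal O$ and $u,V$ on states,*

$$\big|\hat{\mathbb E}[(w-u)\xi(V)]\big|\lesssim\sqrt{U(w)\,\hat{\mathbb E}\big[|w-u|\,v(V)\big]}+U(w).$$

*Proof.* Condition on all $(s_i,a_i)$. For $E\subseteq\mathcal O$ and a set of states $F$, let $\varphi=\mathbf 1_E(s,a)-\mathbf 1_F(s)$. Fix $V$ and $\alpha\in(0,1]$. Since $e^x\le1+x+x^2$ for $x\le1$, the Chernoff bound gives

$$\big|\hat{\mathbb E}[\varphi\xi(V)]\big|\le\alpha\hat{\mathbb E}\big[|\varphi|v(V)\big]+\frac t{\alpha N}$$

with probability at least $1-2e^{-t}$.

Take $t=5(|E|+S)L$. Apply a union bound over $E$, $F$, $V\in\{0,\frac1N,\dots,1\}^S$ and $\alpha\in\{\frac1N,\dots,1\}$. There are at most $N^j$ sets $E$ of size $j$, so the failure probability is at most

$$\sum_{j=0}^Ne^{(j+2S+1)L-5(j+S)L}\le e^{-L}.$$

Rounding a general $V$ down to the grid changes each $\xi_i$ and $v_i$ by at most $1/N$. Rounding $\alpha\ge1/N$ down costs a factor of at most $2$. Hence for all $E,F,V$ and $\alpha\in(0,1]$,

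$$\big|\hat{\mathbb E}[\varphi\xi(V)]\big|\le\alpha\hat{\mathbb E}\big[|\varphi|v(V)\big]+\frac{13L(|E|+S)}{\alpha N},$$

where the case $\alpha<1/N$ is trivial.

Apply this with $E=\{w>\theta\}$ and $F=\{u>\theta\}$, and integrate over $\theta\in[0,1]$. The integrals of $\varphi$, $|\varphi|$ and $|E|$ are $w-u$, $|w-u|$ and $|w|$. Optimizing over $\alpha$ finishes the proof. ∎

**Lemma 7 (Balanced weights are nearly realized):** *On the event of Lemma 6, every balanced $w$ satisfies*

$$D(w)\lesssim\epsilon+\sqrt{HU(w)\min\{1,Hb(w)\}}+H\hat\zeta.$$

*Proof.* Multiplying (2) by any function $h\ge0$ and summing over states gives

$$\hat{\mathbb E}\big[w\,(h(s)-\gamma h(s'))\big]\le\langle d_0,h\rangle/H. \tag{5}$$

Let $Q,V\in[0,1]$ be the true value functions of $\pi_w$ divided by $H$. Then $Q=r/H+\gamma T_tV$ and $\langle d_0,V\rangle=\langle p^{\pi_w},r\rangle$. By the definition of $\pi_w$ and Jensen's inequality,

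$$\hat{\mathbb E}[wV(s)]=\hat{\mathbb E}[wQ],\qquad\hat{\mathbb E}[wV(s)^2]\le\hat{\mathbb E}[wQ^2].$$

Put

$$Z=\max\big\{|\hat{\mathbb E}[w\xi(V)]|,\ |\hat{\mathbb E}[w\xi(V^2)]|\big\},\qquad\bar v=\hat{\mathbb E}[w\,v(V)].$$

Replacing $s'$ by $\tilde s$ changes the average of a $[0,1]$-valued function by at most $\hat\zeta$. So (5) with $h=V$ gives

$$D(w)=H\,\hat{\mathbb E}\big[w(V(s)-\gamma T_tV)\big]-\langle d_0,V\rangle\le H(Z+\hat\zeta). \tag{6}$$

Next, (5) with $h=1-V^2$ gives $\gamma\hat{\mathbb E}[wV(s')^2]\le\hat{\mathbb E}[wV(s)^2]+1/H$. Therefore

$$\gamma\hat{\mathbb E}[wT_t(V^2)]\le\hat{\mathbb E}[wQ^2]+1/H+Z+\hat\zeta.$$

Also $Q^2-\gamma(T_tV)^2\le Q^2-(\gamma T_tV)^2\le2/H$. Since $\gamma\ge\frac12$, we obtain

$$\bar v\le6/H+2Z+2\hat\zeta. \tag{7}$$

We now bound $Z$ in two ways, using $v(V^2)\le4v(V)$. Write $U=U(w)$, $U_0=LS/N$, $b=b(w)$ and $u=u_w$.

First, Lemma 6 for the pair $(w,0)$ gives $Z\lesssim\sqrt{\bar vU}+U$.

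Second, split $w=u-(u-w)$. Lemma 6 for the pair $(0,u)$ bounds the contribution of $u$ by a constant times $\sqrt{(\bar v+b)U_0}+U_0$. The contribution of $u-w$ is at most $b$. By Lemma 6 for $(w,u)$, it is also $\lesssim\sqrt{bU}+U$. The smaller of these two bounds is $\lesssim\sqrt{bU}$.

Thus $Z\lesssim\sqrt{\bar vz}+z+B$ holds for both $(z,B)=(U,0)$ and $(z,B)=(U_0,\sqrt{bU})$. Insert (7) and use the AM–GM inequality to absorb $Z$ on the left. This gives $Z\lesssim\sqrt{z/H}+z+B+\hat\zeta$. By (6),

$$D(w)\lesssim\sqrt{Hz}+Hz+HB+H\hat\zeta.$$

The term $Hz$ can be dropped: it is at most $\sqrt{Hz}$ if $Hz\le1$, and otherwise $D(w)\le1\le\sqrt{Hz}$. Use the first choice of $(z,B)$ if $Hb\ge1$ and the second if $Hb<1$. ∎

### A.2 Existence of a large balanced weight

The expert's own samples need not satisfy (2), and repairing one violation can cause others downstream. The next lemma bounds the total mass lost in the repair.

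**Lemma 8:** *Let $\epsilon\le1$. With probability at least $1-1/(2N)$ there are balanced weights $w^*$ and $w^{BC}$ such that*

$$1-m(w^*)\le\bar\eta+10\epsilon+H\hat\zeta,\qquad b(w^*)\le\hat\eta,\qquad|w^*|\le kS,$$

$$1-m(w^{BC})\le\bar\eta+10\epsilon+H\hat\zeta+H\hat\eta,\qquad b(w^{BC})=0.$$

*Proof.* For a set of states $F$, let $h_F(s)=\mathbb E^{\pi^*}[\gamma^{\tau_F}\mid s_0=s]$, where $\tau_F\ge0$ is the hitting time of $F$ and $\gamma^\infty=0$. Let

$$f_F(s)=h_F(s)-\gamma\sum_a\pi^*(a|s)T_th_F(s,a).$$

Then $h_F=1$ and $f_F\ge0$ on $F$, while $f_F=0$ outside $F$. The flow equation for $d^*$ gives $\langle d^*,f_F\rangle=\langle d_0,h_F\rangle/H$.

For an expert triple, the flow equation also gives $\gamma\mathbb Eh_F(s')^2\le\mathbb Eh_F(s)^2$. Hence

$$\mathbb E\big(h_F(s)-\gamma h_F(s')\big)^2=2\langle d^*,h_Ff_F\rangle-\mathbb Eh_F(s)^2+\gamma^2\mathbb Eh_F(s')^2\le2/H.$$

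For $G\supseteq F$, define

$$X_i^{F,G}=g(s_i,a_i)\mathbf 1_G(s_i)\big(h_F(s_i)-\gamma h_F(\tilde s_i)\big)\in[-1,1].$$

Since $\mu g=(1-\bar\eta)p^*$ and $f_F$ is supported on $F$, its mean is $(1-\bar\eta)\langle d_0,h_F\rangle/H$. Since $\mu g^2\le p^*$, its variance is at most $2/H$.

Apply Bernstein's inequality with $t=3SL$ to each of the $3^S$ pairs $(F,G)$. With probability at least $1-e^{-L}$, all of them satisfy

$$H\hat{\mathbb E}X^{F,G}\ge(1-\bar\eta)\langle d_0,h_F\rangle-2\sqrt3\,\epsilon-6\epsilon^2\ge\langle d_0,h_F\rangle-\bar\eta-10\epsilon. \tag{8}$$

Let $g_0$ be either $g$ or the constant $1$. Consider the equations

$$\theta(x)=\min\left\{1,\ \frac{(1-\gamma)d_0(x)+\gamma\hat{\mathbb E}[\theta(s)g_0(s,a)\mathbf 1\{s'=x\}]}{\hat{\mathbb E}[g_0(s,a)\mathbf 1\{s=x\}]}\right\},$$

where the right side is $1$ if the denominator vanishes. The right side is a continuous map of $[0,1]^S$ into itself, so a solution exists by Brouwer's theorem.

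The weight $w(s,a)=\theta(s)g_0(s,a)$ is balanced. Its slack $e(x)$ in (2) vanishes outside $F=\{\theta=1\}$. Summing (2) over states gives $\sum_xe(x)=(1-m(w))/H$. As $h_F=1$ on $F$,

$$1-m(w)=H\langle e,h_F\rangle=\langle d_0,h_F\rangle-H\,\hat{\mathbb E}\big[w\,(h_F(s)-\gamma h_F(s'))\big]. \tag{9}$$

For $g_0=g$, call this weight $w^*$. Replacing $s'$ by $\tilde s$ in (9) costs at most $H\hat\zeta$. Write $\theta=\int_0^1\mathbf 1\{\theta>c\}\,dc$, where every level set with $c<1$ contains $F$. Integrating (8) over these sets gives $1-m(w^*)\le\bar\eta+10\epsilon+H\hat\zeta$.

Since $u_{w^*}\le\theta$, we have $b(w^*)\le\hat{\mathbb E}[\theta(1-g)]\le\hat\eta$. Since $g$ is supported on at most $kS$ pairs, $|w^*|\le kS$.

For $g_0=1$, call the weight $w^{BC}$. It depends only on the state, so $b(w^{BC})=0$. Replacing $\theta$ by $\theta g$ in (9) costs at most $H\hat\eta$, and the preceding argument then applies. ∎

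## References

[1] J. Park and L. Yang. Model-based offline imitation learning with non-expert data. arXiv:2206.05521, 2022.

[2] S. Ross and D. Bagnell. Efficient reductions for imitation learning. *AISTATS*, 2010.

[3] N. Rajaraman, L. F. Yang, J. Jiao and K. Ramchandran. Toward the fundamental limits of imitation learning. *NeurIPS*, 2020.

[4] N. Rajaraman, Y. Han, L. F. Yang, K. Ramchandran and J. Jiao. Provably breaking the quadratic error compounding barrier in imitation learning, optimally. arXiv:2102.12948, 2021.

[5] T. Xu, Z. Li, Y. Yu and Z.-Q. Luo. Provably efficient adversarial imitation learning with unknown transitions. *UAI*, 2023.

[6] P. Rashidinejad, B. Zhu, C. Ma, J. Jiao and S. Russell. Bridging offline reinforcement learning and imitation learning: A tale of pessimism. *NeurIPS*, 2021.

[7] G. Li, L. Shi, Y. Chen, Y. Chi and Y. Wei. Settling the sample complexity of model-based offline reinforcement learning. *Annals of Statistics*, 2024.

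[8] A. Kumar, J. Hong, A. Singh and S. Levine. When should we prefer offline reinforcement learning over behavioral cloning? *ICLR*, 2022. arXiv:2204.05618.

[9] L. Liu, Z. Tang, L. Li and D. Luo. Robust imitation learning from corrupted demonstrations. arXiv:2201.12594, 2022.

[10] F. Sasaki and R. Yamashina. Behavioral cloning from noisy demonstrations. *ICLR*, 2021.

[11] Y.-H. Wu, N. Charoenphakdee, H. Bao, V. Tangkaratt and M. Sugiyama. Imitation learning from imperfect demonstration. *ICML*, 2019.

[12] V. Tangkaratt, N. Charoenphakdee and M. Sugiyama. Robust imitation learning from noisy demonstrations. *AISTATS*, 2021.

[13] J. Chang, M. Uehara, D. Sreenivas, R. Kidambi and W. Sun. Mitigating covariate shift in imitation learning via offline data with partial coverage. *NeurIPS*, 2021.

[14] Y. J. Ma, A. Shen, D. Jayaraman and O. Bastani. Versatile offline imitation from observations and examples via regularized state-occupancy matching. *ICML*, 2022.

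[15] X. Zhang, Y. Chen, X. Zhu and W. Sun. Corruption-robust offline reinforcement learning. *AISTATS*, 2022.

[16] U. Syed, M. Bowling and R. Schapire. Apprenticeship learning using linear programming. *ICML*, 2008.

[17] W. Zhan, B. Huang, A. Huang, N. Jiang and J. D. Lee. Offline reinforcement learning with realizability and single-policy concentrability. *COLT*, 2022.

[18] A. Ozdaglar, S. Pattathil, J. Zhang and K. Zhang. Offline reinforcement learning via linear-programming with error-bound induced constraints. arXiv:2212.13861.

[19] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra and A. Stewart. Robust estimators in high dimensions without the computational intractability. *FOCS*, 2016.

[20] J. Steinhardt, M. Charikar and G. Valiant. Resilience: A criterion for learning in the presence of arbitrary outliers. *ITCS*, 2018.

[21] M. G. Azar, R. Munos and H. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.

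[22] O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.

[23] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
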